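\documentclass{elsart}
\usepackage{amsmath,amssymb}

\begin{document}

\begin{frontmatter}

\title{Zero Empirical Entropy in All Large Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A de Bruijn sequence of order $\ell$ over a large alphabet has $\ell$th-order empirical entropy $0$ and can still be nearly incompressible. We ask for how many digits one real number can behave this way in all large bases at once. Fix $\ell\geq3$ and a nondecreasing function $m$. We prove that there is a number whose first $M$ bits have Kolmogorov complexity $(1-o(1))M$, and whose first $m(n)$ digits in every sufficiently large base $n$ have $\ell$th-order empirical entropy $0$, if and only if $m(n)\in o(n^{\ell-1}\log n)$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

The \emph{Kolmogorov complexity} $K(S)$ of a string $S$ is the number of bits in a shortest program printing it~\cite{LV}. When $S$ lists the leading digits of a real number, the base hardly matters, because a short program converts between bases. Let $(x)_{n,m}$ be the string of the first $m$ digits of $x\in[0,1)$ in base $n$. We call $x$ \emph{incompressible} if $K((x)_{2,M})=(1-o(1))M$. This says that $x$ has effective dimension $1$, which is weaker than being Martin-L\"of random. Throughout, $\log$ is the binary logarithm and $\ln$ the natural one.

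Empirical entropy, a common computable substitute for $K$, does depend on the base. Let $H_0(S)$ be the entropy of the character frequencies in $S$, and let $S_\alpha$ list the characters that follow the occurrences of $\alpha$ in $S$. The \emph{$\ell$th-order empirical entropy} of $S$ (see, e.g.,~\cite{Man}) is
\[H_\ell(S)=\frac1{|S|}\sum_{|\alpha|=\ell}|S_\alpha|H_0(S_\alpha)\ .\]
It vanishes exactly when no $\ell$-tuple is followed by two different characters. This property passes to prefixes and holds whenever no $\ell$-tuple repeats. If it holds and some $\ell$-tuple does repeat, then $S$ is periodic from that tuple on.

Gagie~\cite{Gag} compared the two measures for strings of length $m$ over $n$ characters, and found that they part company roughly when $n^\ell$ exceeds $m$. He set two examples side by side. Computable absolutely normal numbers~\cite{BF} are simple but look random, and they do so in every base. De Bruijn sequences, which contain each $\ell$-tuple exactly once, look deterministic but can be complex: there are $(n!)^{n^{\ell-1}}$ of them~\cite{AB}, so for large $n$ most are nearly incompressible. The second example, however, concerns one base. Can an incompressible number look deterministic in all large bases, and for how many digits? In a single base the limit is about $n^\ell$ digits, while random digits last for only about $n^{\ell/2}$, by the birthday paradox.

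We have not found this question in the literature. In one base $n\geq3$, Becher and Heiber~\cite{BH} built infinite sequences with de Bruijn prefixes of every order, and Fishman, Merrill and Simmons~\cite{FMS} showed that the corresponding numbers have positive but not full Hausdorff dimension. Work on several bases has treated other properties. Nandakumar and Pulari~\cite{NP} constructed numbers that finite automata compress equally well in every base, Temur~\cite{Tem} a computable irrational with small block entropy in every base, and Bloom and Croot~\cite{BC} integers with almost all digits small in finitely many large coprime bases. In our question the number of bases competing for the first $M$ bits is a power of $M$.

In this paper we answer the question for every fixed $\ell\geq3$. For nondecreasing $m$, some incompressible $x$ has $H_\ell((x)_{n,m(n)})=0$ for all sufficiently large $n$ if and only if
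\[m(n)\in o(n^{\ell-1}\log n)\ .\]
In Section~\ref{upper} we prove that the condition is necessary, by bounding the complexity from above. In Section~\ref{lower} we prove that it is sufficient. As a corollary, if we give up an arbitrarily small fraction of the complexity, then a small constant times $n^{\ell-1}\log n$ digits is attainable in every base $n\geq2$. Heuristically, avoiding repeats costs about $m/n^\ell$ bits per digit in each base, about $n$ bases charge this cost, and a digit has only $\log n$ bits with which to pay.

The closest earlier technique is the local lemma argument of Peres and Schlag~\cite{PS}, which Moshchevitin~\cite{Mos} extended to give sets of full dimension. Applied in the usual way, it needs the chance of a repeat to be small over $\Theta(\log n)$ consecutive bits, and so stops at $m(n)\in O(n^{\ell-1})$. Reaching the threshold means removing this logarithmic loss. We do so with an arithmetic fact that both directions use: at most positions, the $\ell$-tuples in different bases are almost pairwise independent, whatever the much earlier bits are.

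\section{Upper bounds}
\label{upper}

Fix $\ell\geq3$, and let $B=10^{13}+25\ell$ and $A=10B$. Implied constants may depend on $\ell$. We write
\[w_{n,j}(x)=\lfloor n^{j+\ell}x\rfloor\bmod n^\ell\]
for the $\ell$-tuple that follows the first $j$ digits of $x$ in base $n$.

Tuples in two bases are correlated when their place values have a ratio close to a simple fraction, so we first show that this is rare. Consider bases $n'\neq n$ with $n^{0.9}\leq n'\leq n^{1.1}$. The pair $(n,j)$ \emph{resonates} with $n'$ if
\[|kn^j-k'(n')^{j'}|<n^{j-B}\]
for some integers $j'\geq0$ and $1\leq k,k'\leq n^{4\ell}$. It is \emph{isolated} if it resonates with no such base. We call $n'$ an \emph{$h$-neighbour} of $n$ if $|a\ln n-a'\ln n'|\leq4n^{-B}$ for some integers $a,a'$ with $1\leq a\leq h$. For large $n$, this implies $1\leq a'\leq2a$ and $|a/a'-\ln n'/\ln n|\leq n^{-B}$. A base $n$ is \emph{exceptional} if it has an $n^{0.06}$-neighbour. We count neighbours by the determinant method of Bombieri and Pila~\cite{BP}.

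\begin{lem}
\label{neighbours}
Each base $n$ has $O(n^{0.01}\log n)$ $n^2$-neighbours, and only $O(X^{0.87})$ bases up to $X$ are exceptional.
\end{lem}

\begin{pf}
Let $n$ be large and $d=1000$. Split $[n^{0.9},n^{1.1}]$ into $O(n^{0.01}\log n)$ intervals on each of which $\ln$ varies by at most $n^{-0.01}$. Suppose one of them contains $d^2$ distinct $n^2$-neighbours $n_1,\ldots,n_{d^2}$. Let $\Delta$ be the determinant with entries $n_t^p(\ln n_t/\ln n)^q$, where $t$ indexes the rows and $0\leq p,q<d$ index the columns. With $z_t=\ln(n_t/n_1)$, column operations give
\[|\Delta|=(n_1/\ln n)^{d^2(d-1)/2}\,\bigl|\det[e^{pz_t}z_t^q]\bigr|\ .\]
The functions $e^{pz}z^q$ form a basis of solutions of a linear differential equation with constant coefficients, so their Wronskian at $0$ is nonzero. Since the $z_t$ tend to $0$, the last factor is $\Theta(\prod_{t<t'}|z_t-z_{t'}|)$. Each difference lies between $n^{-1.1}$ and $n^{-0.01}$, so
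\[n^{-d^4}\leq|\Delta|\leq n^{-4d^3}\ .\]
Now replace each $\ln n_t/\ln n$ by its approximation $a_t/a'_t$. This changes $\Delta$ by $O(n^{d^3-B})$, so the new determinant is nonzero and $O(n^{-4d^3})$. But it is a fraction with denominator $O(n^{2d^3})$, a contradiction. This proves the first claim.

If $n\in[X,2X]$ is exceptional, then $n^\rho$ is within $O(X^{2-B})$ of an integer $n'\neq n$, where $\rho=a/a'$ is one of $O(X^{0.12})$ fractions in $[0.89,1.11]$ other than $1$. Fix $\rho$ and let $f(y)=y^\rho$. On $[X,2X]$ we have $X^{-2}\leq|f''|\leq O(X^{-0.89})$. Suppose three such bases $n_1<n_2<n_3$ lie in an interval of length $X^{1/4}$. For some $\xi\in[X,2X]$, the determinant with rows $(1,n_t,n'_t)$ equals
\[\tfrac12f''(\xi)(n_2-n_1)(n_3-n_1)(n_3-n_2)+O(X^{3-B})\ .\]
For large $X$ this is an integer of absolute value strictly between $0$ and $1$, which is impossible. Thus each $\rho$ accounts for $O(X^{3/4})$ bases. Summing over $\rho$ and over dyadic ranges proves the second claim.
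\qed
\end{pf}

Bourgain, Konyagin and Shparlinski~\cite{BKS} (see also~\cite{Cil}) proved that if $U$ and $V$ are sets of positive fractions with numerators and denominators at most $Q$, then their product set satisfies $|UV|\geq|U||V|Q^{-o(1)}$, uniformly as $Q\to\infty$.

\begin{lem}
\label{isolated}
If $n$ is not exceptional and $J\geq n^{1.9}$, then all but $O(Jn^{-0.02})$ of the pairs $(n,j)$ with $0\leq j<J$ are isolated.
\end{lem}

\begin{pf}
Suppose $n'$ is not an $h$-neighbour of $n$, where $h\geq1$, and fix an interval of length $h$. For each $j$ in it such that $(n,j)$ resonates with $n'$, choose witnesses $j',k,k'$ and let $r_j=k'/k$. Then
\[|\ln r_j-(j\ln n-j'\ln n')|\leq2n^{-B}\ .\]
The $r_j$ are distinct, since otherwise subtracting two of these inequalities would make $n'$ an $h$-neighbour. Let $U$ be the set of them.

The logarithm of $r_{j_1}r_{j_2}r_{j_3}$ is within $6n^{-B}$ of $\sigma\ln n-\sigma'\ln n'$, where $\sigma=j_1+j_2+j_3$ and $\sigma'=j'_1+j'_2+j'_3$. Distinct fractions with terms at most $n^{12\ell}$ have logarithms at least $n^{-24\ell}$ apart, so $(\sigma,\sigma')$ determines the product. There are $O(h)$ values of $\sigma$, and each allows $O(1)$ values of $\sigma'$ because the logarithm is $O(\ln n)$. Hence $|UUU|\in O(h)$. Two applications of the product set bound give $|U|\leq h^{1/3}n^{o(1)}$.

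We take $h=n^{1.9}$ for the bases that are not $n^2$-neighbours and $h=n^{0.06}$ for those that are. By Lemma~\ref{neighbours}, the proportion of pairs that are not isolated is at most
\[n^{1.1-3.8/3+o(1)}+n^{0.01-0.04+o(1)}\in O(n^{-0.02})\ .\]
\qed
\end{pf}

A \emph{node at level $s$} is an interval $[a2^{-s},(a+1)2^{-s})\subseteq[0,1)$ with $a$ an integer. The nodes form a binary tree. For a node $u$, we let $w_{n,j}(u)$ be the value of $w_{n,j}$ at its left endpoint.

We use the Erd\H{o}s--Tur\'an--Koksma inequality (see, e.g.,~\cite{DT}) in the following form. Suppose a distribution on the torus of dimension $1$ or $2$ has Fourier coefficients of absolute value at most $\sigma$ at all nonzero frequencies with coordinates in $[-h,h]$, where $h\geq2$. Then the probability of each box is within $O(1/h+\sigma\log^2h)$ of its volume.

\begin{lem}
\label{independent}
Let $v$ be a node at level $s$, let $u$ be a uniformly random descendant at level $s'$, and let $I=[s+2B\log n,\,s'-2B\log n]$. If $j\log n\in I$, then $w_{n,j}(u)$ takes each value with probability $n^{-\ell}(1+O(n^{-5}))$. Suppose also that $(n,j)$ is isolated, $n'\neq n$, $n^{0.9}\leq n'\leq n^{1.1}$ and $j'\log n'\in I$. Then $(w_{n,j}(u),w_{n',j'}(u))$ takes each value with probability $(nn')^{-\ell}(1+O(n^{-5}))$.
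\end{lem}

\begin{pf}
We prove the second claim. The first is the same argument with one coordinate, where isolation is not needed. Let $x$ be uniform in $v$. If $|k|,|k'|\leq n^{4\ell}$ are not both $0$, then
\[|kn^j+k'(n')^{j'}|\geq\min\{n^{j-B},(n')^{j'}\}\geq2^sn^B\ ,\]
so the corresponding Fourier coefficient of $(n^jx,(n')^{j'}x)\bmod1$ is at most $n^{-B}$. Thus every box has probability within $O(n^{-4\ell})$ of its area. Rounding $x$ down to level $s'$ moves each coordinate by at most $n^{-2B}$, which preserves this estimate. The boxes that concern us have area $(nn')^{-\ell}\geq n^{-2.1\ell}$.
\qed
\end{pf}

There are too many nodes at a level for a union bound over them. The next lemma lets us take one over what lies below them instead.

\begin{lem}
\label{tables}
Fix $n$, $j$ and levels $s<s'$. For a node $v$ at level $s$, list $w_{n,j}(u)$ for its descendants $u$ at level $s'$, from left to right. As $v$ varies, at most $2^{s'-s}n^\ell$ lists occur.
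\end{lem}

\begin{pf}
The list depends only on $n^jy\bmod1$, where $y$ is the left endpoint of $v$. As this quantity goes once around the circle, each entry changes $n^\ell$ times.
\qed
\end{pf}

\begin{thm}
\label{compressible}
Fix $\ell\geq3$ and $\gamma>0$. There is an $\eta>0$ such that the following holds for all sufficiently large integers $N$, with $m=\lceil\gamma N^{\ell-1}\log N\rceil$ and $M=\lceil3m\log N\rceil$. If $H_\ell((x)_{n,m})=0$ for every base $n\in[N,2N]$, then $K((x)_{2,M})\leq(1-\eta)M$.
\end{thm}

\begin{pf}
Here constants may also depend on $\gamma$. Suppose first that $w_{n,i}(x)=w_{n,j}(x)$ for some $n\in[N,2N]$ and $j<i<m/2$. By periodicity, $n,i,j,m$ and the first $i+\ell$ digits determine $(x)_{n,m}$. Another $M-m\log n+O(1)$ bits determine $(x)_{2,M}$, so its complexity is at most $5M/6+O(\log M)$.

Otherwise $x$ lies in the set $E$ of numbers with no such repeat. We will show that $E$ has measure $2^{-\Omega(M)}$. Since $E$ is a union of at most $2^{M/2}$ intervals, it then meets only $2^{M-\Omega(M)}$ nodes at level $M$. These can be listed given $N$ and $m$, and the theorem follows.

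Let $L=\lceil A\log N\rceil$ and $R=\lfloor m\log N/(20L)\rfloor\in\Theta(m)$. For $0\leq b<3R$, \emph{slot} $b$ runs from level $3bL$ to level $3(b+1)L$. In it we examine position $j(n,b)=\lceil(3b+1)L/\log n\rceil<m/2$ of each base. By Lemmas~\ref{neighbours} and~\ref{isolated}, only $O(mN^{0.98})$ of the pairs $(n,j(n,b))$ are not isolated. Hence we can fix $R$ \emph{training slots} among the first $2R$, in each of which at least $N/2$ pairs are isolated. The last $R$ slots are \emph{test slots}. A node at the bottom of slot $b$ is \emph{ambiguous} if some $w_{n,j(n,b)}$ is not constant on it. Below any node at the top of the slot, the proportion of ambiguous nodes is $O(N^{\ell+1}2^{-L})$, which is at most $1/N$.

A node at the top of a test slot $b$ has a \emph{table}, with a row for each descendant $u$ at the bottom, a column for each base $n$, and entries $w_{n,j(n,b)}(u)$. By Lemma~\ref{tables}, there are $2^{O(N\log N)}$ tables in all. Fix one, and reveal a uniformly random number slot by slot. When we reach a node $y$ at the bottom of a training slot $b$, each base $n$ whose pair is isolated marks the remaining rows that have $w_{n,j(n,b)}(y)$ in column $n$. Unless $y$ is ambiguous, we delete the rows marked in this slot.

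Suppose a fraction $\tau\geq N^{-1/4}$ of the rows remains before a training slot, and condition on the earlier slots. Let $f_n$ be the fraction of all rows that $n$ marks. By Lemma~\ref{independent}, $f_n\leq2N^{-\ell}$, and $\sum f_n$ has mean $\mu\in\Omega(\tau N^{1-\ell})$ and variance $O(N^{1-2\ell})$. By Chebyshev's inequality, $\sum f_n\geq\mu/2$ except with probability $O(N^{-1/2})$. The fractions marked by both $n$ and $n'$, summed over $n<n'$, have mean $O(N^{2-2\ell})$, so that sum exceeds $\mu/4$ with probability $O(N^{-1/2})$. Thus, for a constant $\beta>0$, the slot multiplies $\tau$ by at most $1-\beta N^{1-\ell}$, except with probability $O(N^{-1/2})$.

The probability that such a failure occurs in half of the training slots is at most $2^R\,O(N^{-1/2})^{R/2}\leq N^{-R/5}$. Otherwise, since $RN^{1-\ell}\in\Omega(\log N)$, at most a fraction $N^{-\beta'}$ of the rows survives, for a constant $\beta'>0$. A number in $E$ must leave each test slot through an ambiguous node or through a surviving row of the table it meets there. Therefore $E$ has measure at most
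\[2^{O(N\log N)}N^{-R/5}+(N^{-\beta'}+N^{-1})^R=2^{-\Omega(M)}\ .\]
\qed
\end{pf}

\section{Lower bounds}
\label{lower}

Now fix a function $m(n)\in o(n^{\ell-1}\log n)$ with positive integer values, and let $\|\cdot\|$ denote distance to the nearest integer. A \emph{constraint} is a triple $(n,i,j)$ with $n\geq n_0$ and $0\leq j<i<m(n)$. It requires
\begin{equation}
\label{separated}
\|(n^i-n^j)x\|\geq n^{-\ell}\ ,
\end{equation}
which implies $w_{n,i}(x)\neq w_{n,j}(x)$. Its \emph{weight} is $n^{-\ell}$ and its \emph{level} is $\lceil(i+\ell)\log n\rceil$. We choose $n_0$ last, and all our estimates are uniform in it.

We will choose $x$ by a random descent of the tree. Each level forbids only an $o(1)$ fraction of the nodes, but badly placed obstacles could still cut off every path. The obstacles are placed by the earlier tuples of $x$ itself, and we show that nearly all of those tuples are close to uniform although the descent is biased. It follows that no large connected subtree of limited depth contains many of the resulting obstacles. The remaining obstacles are polynomially sparse, and we avoid them with a potential function in the spirit of Peres and Schlag.

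Let $\delta=1/(100\ell)$ and $s_2=0$. For $b\geq2$, let
\[N_b=b^{1/(\ell-1)},\quad L_b=\lceil A\log N_b\rceil,\quad D_b=\lceil1.3\log N_b\rceil,\quad s_{b+1}=s_b+L_b\ .\]
\emph{Block} $b$ is the range of levels $(s_b,s_{b+1}]$. When $b$ is understood we write $N$ for $N_b$, and asymptotic notation refers to $b\to\infty$. Notice $s_b=N^{\ell-1+o(1)}$. A constraint with base $n$ and level $s$ in block $b$ has
\begin{equation}
\label{active}
s\leq(m(n)+\ell)\log n\in o(n^{\ell-1}\log^2n)\ ,
\end{equation}
so $n\geq N^{1-o(1)}$. The sum of $n^{-\ell}$ over such bases is therefore at most $N^{1-\ell+o(1)}$. Each has $O(1)$ values of $i$ in the block, and at most one at any level. We call the constraint \emph{small} if $n\leq N^{1+\delta}$, and \emph{large} otherwise.

\begin{lem}
\label{load}
The total weight of the small constraints at level $s$ tends to $0$ as $s\to\infty$.
\end{lem}

\begin{pf}
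Let $X_0$ be the least base with a constraint at level $s$, and let $X_0\leq X\leq N^{1+\delta}$. If $n\in[X,2X)$ has a constraint at this level, then the fractional part of $s/\log n$ is less than $1/\log X$. For $1\leq h\leq\lceil\log X\rceil$, the $\ell$th derivative of $hs/\log y$ on $[X,2X]$ has constant sign and order $\lambda=hsX^{-\ell}/\log^2X$, which lies between $X^{-1.1}$ and $X^{-0.9}$. Van der Corput's derivative test~\cite[Theorems 5.11 and 5.13]{Tit} gives
\[\sum_{X\leq n<2X}e^{2\pi\mathrm{i}hs/\log n}\in O\bigl(X\lambda^{1/(2^\ell-2)}+X^{1-4/2^\ell}\lambda^{-1/(2^\ell-2)}\bigr)\ ,\]
which is $X^{1-\Omega(1)}$. By the Erd\H{o}s--Tur\'an inequality, only $O(X/\log X)$ bases in $[X,2X)$ have constraints at level $s$. Each has at most $s/\log X$ of them, so their weight is $O(sX^{1-\ell}/\log^2X)$. The sum over $X=X_0,2X_0,\ldots$ is $o(1)$, by~(\ref{active}).
\qed
\end{pf}

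Let $\omega_b$ be the supremum of these weights over $s>s_b$, computed with $n_0=2$. Choose positive $\epsilon_b\leq1/8$ tending to $0$ so slowly that, for large $b$,
\[\epsilon_b\geq1/\log N_b\qquad\mbox{and}\qquad10\,\omega_b\exp(3/\epsilon_b^2)\leq1\ .\]
Define
\[\theta_b=\tfrac16(1-2\epsilon_{b-1})^{D_b}\qquad\mbox{and}\qquad\Lambda_b=\frac3{\theta_b\theta_{b+1}(1-2\epsilon_b)^{L_b}}=N_b^{o(1)}\ .\]
A \emph{descent} is a random sequence of nested nodes $v_b$ at levels $s_b$. We require that $v_{b+1}$ be chosen uniformly from a set, determined by $v_b$, containing at least a fraction $1/\Lambda_b$ of the descendants of $v_b$ at level $s_{b+1}$. We first prove estimates valid for every descent, using the following form of the Chernoff bound.

\begin{lem}
\label{chernoff}
Consider finitely many variables $Y_c\in[0,1]$ such that $v_{c+2}$ determines $Y_c$ and $\mathrm{E}[Y_c\mid v_{c-1}]\leq p_c$. For $\lambda>0$,
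\[\Pr\left[\sum Y_c\geq t\right]\leq\exp\left(-\lambda t+e^{3\lambda}\sum p_c\right)\ .\]
\end{lem}

\begin{pf}
We have $\mathrm{E}[e^{3\lambda Y_c}\mid v_{c-1}]\leq\exp(e^{3\lambda}p_c)$. Multiply these bounds along each residue class of $c$ modulo $3$, combine the classes by H\"older's inequality, and apply Markov's inequality.
\qed
\end{pf}

A pair $(n,j)$ is \emph{born} in the block $c$ containing $j\log n$, and we say the same of each constraint $(n,i,j)$. The pair is \emph{eligible} if it is isolated, $c\geq3$ and $N_c^{1-2\delta}\leq n\leq N_c^{1+2\delta}$. Its \emph{label} is then $w_{n,j}(v_{c+2})$. For large $c$, Lemma~\ref{independent} applies to these pairs between levels $s_{c-1}$ and $s_{c+2}$. Moreover, given $v_{c-1}$, the distribution of $v_{c+2}$ is at most $N_c^{o(1)}$ times the uniform one. An eligible pair is \emph{typical} if the value its label takes had probability at most $2n^{-\ell}$, given $v_{c-1}$.

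A constraint $(n,i,j)$ in block $b$ is \emph{regular} if it is small and $(n,j)$ is a typical pair born in a block $c$ with $bN^{-\delta}\leq c\leq b-10$. A regular constraint \emph{hits} a node $u$ at its level if $w_{n,i}(u)$ is within $2$ of the label modulo $n^\ell$. If $x\in u\cap v_{c+2}$ violates the constraint, then $u$ is hit. This is because $n^{i+\ell}x$ and $n^{j+\ell}x$ exceed $w_{n,i}(u)$ and the label, respectively, by less than $2$ modulo $n^\ell$.

Labels born together are not mutually independent, so we set aside the hits for which this matters. A hit on a node $u$ in block $b$ is \emph{clustered} if a regular constraint with a different base, born in the same block, hits a node $u'$ such that $u$ and $u'$ have a common ancestor at most $D_b$ levels above each. (Here a node counts as its own ancestor.) A node is \emph{blocked} if it has a hit that is not clustered. For constraints and nodes in block $b$, all these properties are settled once $v_{b-7}$ has been chosen. A \emph{subtree} is any connected set of nodes.

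\begin{lem}
\label{obstacles}
For every descent and sufficiently large $b$, the following all hold with probability at least $1-e^{-N}$.
\begin{enumerate}
\item[(a)] The small irregular constraints in block $b$ have total weight at most $N^{-\delta/2}$.
\item[(b)] The nodes in block $b$ with clustered hits cover at most a fraction $N^{-1/2}$ of each node at level $s_{b-1}$.
\item[(c)] Every subtree $T$ of depth at most $D_b$ within blocks $b$ and $b+1$ contains at most $\epsilon_b|T|+N^{1.2}$ blocked nodes.
\end{enumerate}
\end{lem}

\begin{pf}
For (a), each $(n,i)$ has at most $N^{\ell-1-\delta+o(1)}$ values of $j$ that are $0$ or are born too early or too late. These contribute weight at most $N^{-\delta+o(1)}$. For the other values, $N^{1-\delta/2}\leq N_c\leq N$, so $n$ is in the range required for eligibility. Exceptional bases contribute at most $N^{-0.13+o(1)}$, by Lemma~\ref{neighbours}. The other pairs that are not isolated contribute at most $N^{-0.02+o(1)}$, by Lemma~\ref{isolated} with $J=s_{b+1}$.

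We count the eligible pairs that are not typical by the variance argument that underlies the large sieve. Fix $c$ in the permitted range and condition on $v_{c-1}$. For each eligible pair $p$ born in block $c$, let $Z_p$ indicate that it is not typical. Regard $Z_p$ as a function of $v_{c+2}$, and let $\pi_p$ be its mean when that node is uniform. By Lemma~\ref{independent}, $\pi_p\leq\frac23\mathrm{E}[Z_p]$. Each base has $O(1)$ such pairs, so the same lemma shows that $\sum Z_p$ has variance $O(N^{1+2\delta})$ under the uniform distribution. Hence
\[\mathrm{E}\left[\sum Z_p\right]\leq3\,\mathrm{E}\left[\sum(Z_p-\pi_p)\right]\leq N^{o(1)}\sqrt{N^{1+2\delta}}\leq N^{0.55}\ .\]
Apply Lemma~\ref{chernoff} with $Y_c=N^{-1.1}\sum Z_p$, $\lambda=1$ and $t=bN^{-1/2}$. Except with probability $\exp(-N^{1.5}/2)$, at most $bN^{0.6}$ of the pairs are not typical. They contribute weight at most $bN^{0.6-\ell+o(1)}=N^{-0.4+o(1)}$, which gives (a).

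For (b) and (c), give each node $v$ at level $s_{b-1}$ a table. It lists $w_{n,i}(u)$ for the descendants $u$ at level $s_{b+2}$ and the $O(N^{1+\delta})$ pairs $(n,i)$ of small constraints in blocks $b-1$ to $b+1$. Nodes with equal tables have the same pattern of hits below them in these blocks. By Lemma~\ref{tables}, it therefore suffices to consider at most $\exp(N^{1.1})$ fixed nodes $v$.

Fix $v$, and let $F_c$ be the fraction of it covered by nodes in block $b$ with clustered hits from constraints born in block $c$. Each base has $O(1)$ constraints in blocks $b-1$ to $b+1$ born in block $c$, and each one in block $b$ hits a fraction $O(n^{-\ell})$ of $v$. So always $F_c\leq N^{1.1-\ell}$. Given $v_{c-1}$, two such constraints with bases $n\neq n'$ hit two specified nodes with probability at most $N^{o(1)}(nn')^{-\ell}$, by Lemma~\ref{independent}. Each $u$ allows at most $(D_b+1)2^{D_b+1}=N^{1.3+o(1)}$ nodes $u'$. Thus
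\[\mathrm{E}[F_c\mid v_{c-1}]\leq N^{3.3-2\ell+o(1)}\ ,\]
and these bounds sum over $c\leq b$ to at most $N^{-0.7+o(1)}$. Lemma~\ref{chernoff}, with $Y_c=N^{\ell-1.1}F_c$ and $\lambda=1$, shows that $\sum F_c\geq N^{-1/2}$ has probability at most $\exp(-N^{1.4}/2)$. A union bound over $v$ gives (b).

For (c) we count connected sets, as in Peierls' argument. Fix $T$ below $v$, and let $Y_c$ indicate that a regular constraint born in block $c$ hits $T$. Given $v_{c-1}$, a constraint is regular and hits a specified node with probability at most $10n^{-\ell}$, by the definition of a typical pair. We can therefore take $\sum p_c\leq10\,\omega_b|T|$. Lemma~\ref{chernoff} with $\lambda=\epsilon_b^{-2}$ gives
\[\Pr\left[\sum Y_c\geq\epsilon_b^2(3|T|+N^{1.15})\right]\leq\exp(-2|T|-N^{1.15})\ .\]
There are $N^{O(1)}$ possible roots below $v$, and at most $4^k$ subtrees of size $k$ with a given root. Since $4<e^2$, the probability that this event occurs for any $v$ and $T$ is at most $\exp(-N^{1.15}/2)$.

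Finally, each $c$ accounts for only $O(1)$ blocked nodes of $T$. Indeed, the unclustered hits in $T$ from constraints born in block $c$ all have one base, so they come from $O(1)$ constraints. The nodes of $T$ at the level of such a constraint lie among at most $2^{D_b}<n^\ell/2$ consecutive nodes. From one left endpoint $y$ to the next, $n^{i+\ell}y$ grows by between $1/2$ and $1$, so the constraint hits $O(1)$ of them. Thus $T$ has $O(\epsilon_b^2|T|+N^{1.15})$ blocked nodes, which gives (c).
\qed
\end{pf}

A descendant $u$ of $v$ is \emph{reachable} if no node on the path from $v$ to $u$, other than possibly $v$, is blocked. A node at level $s_b$ is \emph{healthy} if it has at least $\theta_b2^{D_b}$ reachable descendants exactly $D_b$ levels below it.

\begin{lem}
\label{growth}
Suppose $b$ is sufficiently large, (c) holds, and $v$ is a healthy node at level $s_b$. Then at least a fraction $3/\Lambda_b$ of its descendants at level $s_{b+1}$ are reachable and healthy.
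\end{lem}

\begin{pf}
Write $\epsilon,L,D,D'$ for $\epsilon_b,L_b,D_b,D_{b+1}$. Let $r_k$ count the reachable nodes at most $k$ levels below $v$, including $v$, so $r_D\geq\theta_b2^D$. Let $D<k\leq L+D'$. The children of the nodes counted by $r_{k-1}$, together with $v$, form a tree of size $1+2r_{k-1}$ whose unblocked nodes are all reachable. Cutting it at depth $k-D$ leaves fewer than $2^{k-D}$ nodes above, and at most $2^{k-D}$ subtrees to which (c) applies. Therefore
\[r_k\geq2(1-\epsilon)r_{k-1}-2^{k-D}(1+N^{1.2})\geq2(1-\epsilon)r_{k-1}-2^{k+1}N^{-0.1}\ .\]
It follows by induction that
\[r_k\geq2(1-2\epsilon)r_{k-1}\ .\]
Indeed, the earlier steps give $r_{k-1}\geq2^kN^{-o(1)}$, so $2^{k+1}N^{-0.1}\leq2\epsilon r_{k-1}$.

In particular $r_k\geq\frac32r_{k-1}$, so the number of reachable nodes at depth exactly $L+D'$ is at least $r_{L+D'}/3\geq2\theta_{b+1}2^{D'}r_L$. The unhealthy reachable nodes at depth $L$ account for at most $\theta_{b+1}2^{D'}r_L$ of them, and each healthy one for at most $2^{D'}$. Hence the number of healthy reachable nodes at depth $L$ is at least
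\[\theta_{b+1}r_L\geq\theta_b\theta_{b+1}(1-2\epsilon)^L2^L=3\cdot2^L/\Lambda_b\ .\]
\qed
\end{pf}

\begin{thm}
\label{incompressible}
Fix $\ell\geq3$ and let $m(n)\in o(n^{\ell-1}\log n)$ take positive integer values. There are an incompressible $x$ and an $n_0$ such that (\ref{separated}) holds for all $n\geq n_0$ and $0\leq j<i<m(n)$. In particular, $H_\ell((x)_{n,m(n)})=0$ for all $n\geq n_0$.
\end{thm}

\begin{pf}
We collect the obstacles other than blocked nodes into sets called \emph{traps}. Each irregular constraint in block $b$ gives a trap with \emph{deadline} $b$, namely the union of the nodes at its level that contain a point violating it. This trap lies in the periodic set $\{x:\|(n^i-n^j)x\|<2n^{-\ell}\}$, so it covers at most a fraction $8n^{-\ell}$ of any interval of length at least $2n^{-i}$. The nodes in block $b$ with clustered hits form one more trap with deadline $b$.

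The trap of a large constraint is \emph{announced} at the last stage $a$ with $s_a\leq i\log n-1$. Every other trap with deadline $b$ is announced at stage $a=b-1$. For a small constraint we then also have $s_a\leq i\log n-1$. At each stage $c$ with $a\leq c\leq b+1$, the \emph{potential} of the trap $\Gamma$ is
\[\frac{|\Gamma\cap v_c|}{|v_c|}\,\Lambda_c\Lambda_{c+1}\cdots\Lambda_b\ ,\]
where $|\cdot|$ denotes length, and at other stages it is $0$. Let $\Phi_c$ be the total potential at stage $c$. At stage $b+1$ the product is empty and $v_{b+1}$ is either inside $\Gamma$ or disjoint from it. So if $\Phi_c<1$ for all $c$, we avoid every trap.

We claim that if $a$ is large and (a) and (b) hold for block $a+1$, then the traps announced at stage $a$ have total potential at most $1/2$ at that stage. Those from small constraints and clustered hits contribute at most $N_a^{-\delta/2+o(1)}$. For a large constraint with deadline $b$, we have $n>N_b^{1+\delta}\geq N_a^{1+\delta}$ and
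\[s_{b+1}-s_a\leq\ell\log n+1+2L_b\in O(\log n)\ .\]
Since $\log\Lambda_c\in o(L_c)$, it follows that $\Lambda_a\cdots\Lambda_b\leq n^{o(1)}$, uniformly as $a\to\infty$. Each base has $O(s_{a+1})$ large constraints announced at stage $a$. Together they contribute at most
\[O(s_{a+1})\sum_{n>N_a^{1+\delta}}n^{-\ell+o(1)}=N_a^{-\delta(\ell-1)+o(1)}\ ,\]
which proves the claim.

We now specify the descent. A descendant of $v_b$ at level $s_{b+1}$ is \emph{admissible} if it is reachable and healthy, and choosing it would leave the traps announced up to stage $b$ with total potential less than $1/2$ at stage $b+1$. If at least a fraction $1/\Lambda_b$ of the descendants are admissible, we choose $v_{b+1}$ uniformly among those. Otherwise we choose uniformly among all of them. The rule uses only labels born in blocks up to $b-8$, whose distributions are fixed by the earlier stages, so the definition is not circular.

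Choose $b_0$ so large that all the preceding estimates apply from $b_0$ on and $\sum_{b\geq b_0}e^{-N_b}<1/2$. Then choose $n_0$ with $\log n_0\geq s_{b_0+3}+1$. This makes $v_{b_0}$ healthy and $\Phi_{b_0}=0$. By Lemma~\ref{obstacles}, with probability at least $1/2$, properties (a)--(c) hold for every $b\geq b_0$. Assume they do.

Suppose $v_b$ is healthy and $\Phi_b<1$. Averaged over all the descendants at level $s_{b+1}$, the traps already announced would have total potential at most $\Phi_b/\Lambda_b$ at the next stage. So at most a fraction $2/\Lambda_b$ of the descendants fail the condition on potential. By Lemma~\ref{growth}, at least a fraction $1/\Lambda_b$ are admissible. Hence $v_{b+1}$ is reachable and healthy and, by the claim, $\Phi_{b+1}<1$. By induction, the descent avoids all traps and all blocked nodes.

It remains to bound the complexity. Any particular value of $v_b$ has probability at most $2^{-s_b}\prod_{c<b}\Lambda_c=2^{-(1-o(1))s_b}$. Since $s_{b+1}/s_b\to1$, any particular $M$-bit prefix has probability at most $2^{-(1-o(1))M}$. For each $\eta>0$, fewer than $2^{(1-\eta)M+1}$ strings have complexity at most $(1-\eta)M$. By the Borel--Cantelli lemma, the chosen bits are almost surely those of an incompressible number $x$. This number is irrational, so it lies in every $v_b$. With probability at least $1/2$ it also lies in no trap and no blocked node, and then it satisfies every constraint.
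\qed
\end{pf}

\begin{cor}
\label{threshold}
Fix $\ell\geq3$ and let $m$ be a nondecreasing function with positive integer values. Some incompressible $x$ has $H_\ell((x)_{n,m(n)})=0$ for all sufficiently large $n$ if and only if $m(n)\in o(n^{\ell-1}\log n)$.
\end{cor}

\begin{pf}
Sufficiency is Theorem~\ref{incompressible}. If the condition fails then, for some $\gamma>0$ and infinitely many $N$, we have $m(n)\geq\lceil\gamma N^{\ell-1}\log N\rceil$ for all $n\geq N$. Zero entropy passes to prefixes, so Theorem~\ref{compressible} gives $K((x)_{2,M})\leq(1-\eta)M$ for infinitely many $M$.
\qed
\end{pf}

\begin{cor}
\label{allbases}
Fix $\ell\geq3$ and $0<\eta<1$. There are a $\gamma>0$ and an $x$ with $K((x)_{2,M})\geq(1-\eta)M-O(1)$ such that $H_\ell((x)_{n,m})=0$ for every base $n\geq2$ and every $m$ with $1\leq m\leq\gamma n^{\ell-1}\log n$.
\end{cor}

\begin{pf}
For integers $k\geq1$ and $n'\geq2$, consider two conditions on an infinite binary sequence. First, each $M$-bit prefix has complexity at least $(1-\eta)M-k$. Second, its value $x$ satisfies~(\ref{separated}) for all $n\geq n'$ and $0\leq j<i<\lceil n^{\ell-1}\log(n)/k\rceil$. Each individual requirement defines a closed set of sequences.

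Suppose the conditions are unsatisfiable for all $k$ and $n'$. By compactness there are $2=n_1<n_2<\cdots$ such that the conditions for $k$ are already unsatisfiable when restricted to the bases $n_k\leq n<n_{k+1}$. Let $m(n)=\lceil n^{\ell-1}\log(n)/k\rceil$ on that range. Then $m(n)\in o(n^{\ell-1}\log n)$, and the number from Theorem~\ref{incompressible} satisfies the restricted conditions for every large $k$, a contradiction.

So the conditions are satisfiable for some $k$ and $n'$. Choose $\gamma\leq1/k$ so small that $\gamma n^{\ell-1}\log n<1$ for all $n<n'$.
\qed
\end{pf}

\section{Future work}

Our results do not cover $\ell\leq2$. For $\ell=2$ the heuristic in the introduction predicts a threshold at $n\log n$. However, Lemma~\ref{isolated} needs more positions than that, and the union bound in Lemma~\ref{obstacles} needs many more blocks than bases.

When $m(n)=\lceil\gamma n^{\ell-1}\log n\rceil$, Theorem~\ref{compressible} and Corollary~\ref{allbases} show that the supremum of the attainable values of $\liminf K((x)_{2,M})/M$ is less than $1$, and that it tends to $1$ as $\gamma\to0$. We do not know its exact value. Nor do we know whether, for large $\gamma$, any irrational number has zero entropy at this length in all large bases.

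Finally, we have kept $\ell$ fixed. If instead the bases are fixed and $\ell$ grows, then each base supplies a constant share of the obstacles and we can no longer average over bases. It would be interesting to know whether one number can avoid repeated $\ell$-tuples for $c_nn^\ell$ digits, with $c_n>0$, for all $n$ and $\ell$ together.

\end{document}
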